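# Containers for Random Coordinate Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendelson and Philips showed that generalization bounds hold when a symmetric random class has small coordinate projections. We prove a converse for a fixed distribution and for one-sided bounds with arbitrary thresholds, where the class itself may have large projections. Let $U$ be a class of $[0,1]$-valued functions whose largest empirical mean on $n$ independent points has expectation $\alpha$. Then there is a fixed family of $\exp(O(n\log^2(2/\varepsilon)))$ functions, each of mean at most $\alpha+\varepsilon$, with the following property. With high probability, on a sample of size at least $Cn\varepsilon^{-2}\log^2(2/\varepsilon)$, every member of $U$ lies below one of these functions up to an average error $\varepsilon$. The family depends on the distribution, but its size bound depends on neither the domain nor the class. The first step is a container theorem for real-valued classes, in which every function has an exact majorant determined by $O(n\log(2/\varepsilon))$ of its values. We apply these results to bracketing, error bounds, monotone luckiness bounds and hypergraph containers, and show that the choice of the majorant must in general depend on the sample.

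**Keywords:** generalization bounds, coordinate projections, containers, sample compression, luckiness

## 1. Introduction

A generalization bound asserts that no hypothesis looks much better on the training sample than it really is. Let $\mu$ be a probability measure on $\Omega$, let $\mu_n$ be the empirical measure of $n$ independent points $X_1,\dots,X_n$ drawn from $\mu$, and let $F$ be a class of loss functions with values in $[0,1]$. Writing $\mu f$ and $\mu_nf$ for the two means of $f$, many such bounds take the form

$$Pr\{\exists f\in F:\ \mu_nf<c(f)\}\le\delta. \tag{1.1}$$

Structural risk minimization uses $c(f)=\mu f-\mathrm{pen}(f)$. Fast rates come from $c(f)=t\,\mathbf 1\{\mu f\ge 2t\}$. In a margin bound, $f$ is the margin loss and $c(f)$ is the classification error less a remainder.

Mendelson and Philips (2004) proposed one explanation for bounds of this kind: there is a class of functions, possibly depending symmetrically on the sample, whose coordinate projections are small. They proved that this is sufficient, and derived the Glivenko-Cantelli, fast-rate and luckiness bounds from it. We ask whether such a class must exist whenever (1.1) holds for a given $\mu$.

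For two-sided deviations the answer is classical, because symmetrization can be reversed. Talagrand (1987) described the Glivenko-Cantelli classes of a fixed measure, and Bednorz and Martynek (2022) described the expected deviation up to absolute constants. Vapnik and Chervonenkis (1991) characterized the bounded classes whose one-sided deviations tend to zero, through approximation from below by classes of small entropy. These results do not settle (1.1). The deviations allowed by (1.1) may be of constant order, and losing a constant factor in them can make the bound empty.

It is convenient to pass to the functions $u=c(f)-f$ and to study, for an arbitrary class $U$,

$$\alpha_n(U):=\mathbb E\sup_{u\in U}\mu_nu .$$

The class $U$ itself need not be small. If it consists of the indicators of all subsets of a set $A$ with $\mu(A)=1/2$, then $\alpha_n(U)=1/2$, although on a large domain its projections contain cubes of proportional dimension. Here the bound is explained by the single majorant $\mathbf 1_A$.

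We show that an explanation by majorants is always available. Let $U$ be $[0,1]$-valued. Theorem 2.1 gives every $u\in U$ a majorant of mean at most $\alpha_n(U)+\varepsilon$, called its *container*, which is determined by $O(n\log(2/\varepsilon))$ values of $u$. If majorization is needed only on a sample, these values can be read on that sample. The containers then form a symmetric random class with small projections, as the principle of Mendelson and Philips requires.

Our main result, Theorem 2.5, replaces this random class by a fixed one. There is a family $H$ of containers with $\log|H|\le Cn\log^2(2/\varepsilon)$ such that, for a random sample $\sigma_m$ of size $m\ge Cn\varepsilon^{-2}\log^2(2/\varepsilon)$, with high probability

$$U/\sigma_m\ \subset\ H/\sigma_m+\varepsilon mB_1^m-\mathbb R_+^m . \tag{1.2}$$

Thus every bound (1.1) can be recovered from Hoeffding's inequality and a union bound over a finite class. The thresholds lose only an additive $\delta+O(\varepsilon)$, and the sample size grows by a factor depending only on $\varepsilon$. The same holds for data-dependent thresholds that are monotone in the sample, if the confidence is exponentially high. We do not know the optimal dependence on $\varepsilon$. The containers depend on $\mu$, and we make no claim about computing them efficiently.

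Containers originate in the work of Kleitman and Winston (1982), Balogh, Morris, and Samotij (2015), and Saxton and Thomason (2015), where they are built for independent sets under degree conditions. Carenini, Seth, and Yoshida (2026) obtain them from one-sided property testers: a tester with $s$ samples gives containers that omit a fraction of order $1/s$ of the ground set.

The closest predecessor of Theorem 2.1 is the hard-core container lemma of Campos and Samotij (2024), which needs no degree conditions. For subsets of a finite set with the uniform measure, it can be combined with concentration to give containers of measure $\alpha_n+\varepsilon$ determined by $O(n/\varepsilon^2)$ points. The qualitative content of that special case should be credited to them. Theorem 2.1 reduces $\varepsilon^{-2}$ to a logarithm and applies to real-valued, even unbounded, functions. In these earlier results the number of containers grows with the ground set, whereas in (1.2) it does not.

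Our greedy construction follows the pattern of Campos and Samotij and of mistake-bound learning (Littlestone, 1988). Its potential is an expected supremum over an auxiliary sample, as in the random playout method (Rakhlin, Shamir, and Sridharan, 2012).

Section 2 contains the two theorems and their proofs. Section 3 presents applications and two examples that limit possible improvements.

We close with notation. For a sample $\sigma_m=(X_1,\dots,X_m)$, put $U/\sigma_m=\{(u(X_i))_{i\le m}:u\in U\}$. The unit ball of $\ell_1^m$ is $B_1^m$, and $\xi_1,\xi_2,\dots$ are independent random signs. Sets are identified with their indicators, and classes are nonempty. For measurability, we assume that the $\sigma$-algebra is countably generated and that either the class is countable or $\Omega$ is countable and discrete. The letters $C$ and $c_0$ denote positive absolute constants, not necessarily the same at each occurrence.

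## 2. Containers

### 2.1 Fingerprints

In this subsection we assume only that the members of $U$ and their pointwise supremum are real-valued and integrable. A *fingerprint* is a finite set $T\subset\Omega\times\mathbb R$ or, for families of sets, a finite set $T\subset\Omega$.

**Theorem 2.1** *Let $n\ge1$ and $\beta>\alpha:=\alpha_n(U)$.*

*(a) There are functions $h_T$, indexed by fingerprints, with $\mu h_T\le\beta$, for which the following holds. For every $u\in U$ and every $A\subset\Omega$ there is $T\subset\{(x,u(x)):x\in A\}$ such that $u\le h_T$ on $A$ and*

$$|T|\le(n+1)\log\frac{\beta-\mu u}{\beta-\alpha}.$$

*(b) If $U$ is a family of sets, there are sets $C_T$ with $\mu(C_T)\le\beta$ for which the following holds. For every $I\in U$ and every $A\subset\Omega$ there is $T$ such that $T\subset I\cap A\subset C_T$ and*

$$|T|\le(\beta n+1)\log\frac{\beta}{\beta-\alpha}.$$

*In both cases $T$ is obtained from $\emptyset$ by repeatedly adding any point at which the current container fails. The bounds hold however these points are chosen.*

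For a nonempty $V\subset U$, define

$$g_V(x):=\mathbb E\sup_{v\in V}\Big(v(x)+\sum_{i=1}^nv(X_i)\Big)-n\alpha_n(V).$$

This is the expected gain in the supremum when $x$ joins the sample. Its mean is small, and restricting the class to a value above $g_V(x)$ lowers $\alpha_n$.

**Lemma 2.2** *We have $\mu g_V\le\alpha_n(V)$. Moreover, if $V'=\{v\in V:v(x)=y\}$ is nonempty, then*

$$n\big(\alpha_n(V)-\alpha_n(V')\big)\ge y-g_V(x).$$

**Proof.** An average of $n+1$ numbers is the average of its $n+1$ leave-one-out averages. Taking suprema and expectations gives $\alpha_{n+1}(V)\le\alpha_n(V)$. Hence

$$\mu g_V=(n+1)\alpha_{n+1}(V)-n\alpha_n(V)\le\alpha_n(V).$$

For the second claim, restrict the supremum in the definition of $g_V(x)$ to $V'$. This gives $g_V(x)\ge y+n\alpha_n(V')-n\alpha_n(V)$. ∎

**Proof of Theorem 2.1.** (a) Let $U_T=\{v\in U:v(x)=y\text{ for all }(x,y)\in T\}$. If $U_T$ is empty, put $h_T=\beta$. Otherwise put

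$$s(T)=\beta-\alpha_n(U_T),\qquad h_T=g_{U_T}+s(T).$$

By Lemma 2.2, $\mu h_T\le\beta$.

Suppose that $u\in U_T$ and $u(x)>h_T(x)$, and let $T'=T\cup\{(x,u(x))\}$. Then $u\in U_{T'}$, and Lemma 2.2 gives

$$n\big(s(T')-s(T)\big)\ge u(x)-g_{U_T}(x)>s(T).$$

Each addition therefore multiplies $s$ by at least $1+1/n$. Initially $s=\beta-\alpha>0$, and always $s\le\beta-\mu u$ because $u\in U_T$. Since $\log(1+1/z)\ge1/(z+1)$ for $z>0$, the number of additions obeys the stated bound. When no point of $A$ can be added, $u\le h_T$ on $A$.

(b) Let $U_T=\{J\in U:T\subset J\}$. If it is empty, put $C_T=\emptyset$. Otherwise define $s(T)$ as before and put

$$C_T=\{x:g_{U_T}(x)>\alpha_n(U_T)/\beta\}.$$

Since $g_{U_T}\ge0$, Lemma 2.2 and Markov's inequality give $\mu(C_T)\le\beta$. This includes the case $\alpha_n(U_T)=0$, where $g_{U_T}=0$ almost everywhere.

If $T\subset I$ and $x\in I\setminus C_T$, then

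$$n\big(s(T\cup\{x\})-s(T)\big)\ge1-\alpha_n(U_T)/\beta=s(T)/\beta .$$

Each addition multiplies $s$ by at least $1+1/(\beta n)$, and $s\le\beta$. We conclude as in (a). ∎

**Definition 2.3** *Let $U$ be $[0,1]$-valued and let $k,q\ge1$ be integers. A $(k,q,\beta)$-scheme for $U$ consists of a set $Q$ of at most $q$ labels and functions $h_T:\Omega\to[0,1]$ with $\mu h_T\le\beta$, indexed by the sets $T\subset\Omega\times Q$ with $|T|\le k$. We require that $h_T(x)$ be jointly measurable in $x$ and the points of $T$. We also require that for every $u\in U$ and every finite $A\subset\Omega$, some labelling $T$ of at most $k$ points of $A$ satisfies $u\le h_T$ on $A$.*

Let $U$ be $[0,1]$-valued, let $\varepsilon>0$, and suppose that $\beta:=\alpha_n(U)+\varepsilon\le1$. Round every function up to a multiple of $1/\lceil2/\varepsilon\rceil$. This increases $\alpha_n$ by at most $\varepsilon/2$. Apply Theorem 2.1(a) to the rounded class, and truncate its containers, which are nonnegative, at $1$. We obtain a $(k,q,\beta)$-scheme for $U$ with

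$$k=\lceil(n+1)\log(2/\varepsilon)\rceil,\qquad q\le4/\varepsilon. \tag{2.1}$$

For a sample of size $m\ge k$, a *pattern* is a pair $P=(J,y)$ with $J\subset\{1,\dots,m\}$, $|J|\le k$ and $y\in Q^J$. Write $h_P$ for the random container indexed by $\{(X_j,y_j):j\in J\}$. The number of patterns is at most

$$L_m:=(emq/k)^k .$$

The class of all $h_P$ is invariant under permutations of the sample, grows when a ghost sample is appended, and has at most $L_{2m}$ elements on the double sample. It therefore satisfies Assumption 2.1 of Mendelson and Philips (2004) with no error term, and its projections are small. The usual compression argument (Littlestone and Warmuth, 1986) shows directly that a scheme gives back a uniform bound.

**Proposition 2.4** *If $U$ has a $(k,q,\beta)$-scheme and $m\ge k$, then*

$$\alpha_m(U)\le\beta+\frac km+\sqrt{\frac{\log L_m}{2m}} .$$

**Proof.** For $P=(J,y)$, let $Z_P=\sum_{i\notin J}(h_P(X_i)-\mu h_P)$. Conditioning on $(X_j)_{j\in J}$ and applying Hoeffding's lemma gives $\mathbb Ee^{\lambda Z_P}\le e^{\lambda^2m/8}$. Thus $\mathbb E\max_PZ_P\le\sqrt{(m/2)\log L_m}$. Finally, every $u\in U$ satisfies $\sum_iu(X_i)\le k+m\beta+\max_PZ_P$. ∎

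### 2.2 A Fixed Finite Family

The total number of containers in a scheme grows with $\Omega$ and may be infinite. Our main theorem says that a bounded number of them, chosen before the sample is drawn, is enough.

**Theorem 2.5** *Let $U$ be a class of $[0,1]$-valued functions, let $n\ge1$ and $0<\varepsilon<1$, and put $D=n\log^2(2/\varepsilon)$. There is a set $H$ of $[0,1]$-valued functions such that*

$$\log|H|\le CD,\qquad \mu h\le\alpha_n(U)+\varepsilon\quad\text{for all }h\in H,$$

*and for every $m\ge CD/\varepsilon^2$, with probability at least $1-2e^{-c_0\varepsilon m}$,*

$$\sup_{u\in U}\ \min_{h\in H}\ \mu_m(u-h)_+\le\varepsilon .$$

Approximating $U$ in $L_1(\mu)$ would not prove this, because a function may be large on the sample and zero almost everywhere. Instead, we take several containers of $u$ with disjoint fingerprints and consider their minimum. We show that this minimum lies, with non-negligible probability, almost below a container generated by a fresh sample. The next lemma handles all functions with that property at once.

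**Lemma 2.6** *Let $\mathbf h$ be a jointly measurable random function from $\Omega$ to $[0,1]$, and let $p,\eta\in(0,1]$. Call a measurable $g:\Omega\to[0,1]$ popular if $Pr\{\mu(g-\mathbf h)_+\le\eta\}\ge p$. There is a set $H$ of at most $5/(p\eta)^2$ realizations of $\mathbf h$ such that every popular $g$ satisfies $\min_{h\in H}\mu(g-h)_+\le2\eta$.*

**Proof.** Let $\mathbf h_1,\dots,\mathbf h_M$ be independent copies of $\mathbf h$, where $M=\lfloor4/(p\eta)^2\rfloor+1$. For all $a,b\in[0,1]$ we have $(a-b)_+=\int_0^1\mathbf 1\{s<a\}\mathbf 1\{b\le s\}\,ds$. Hence, with the supremum over all measurable $g:\Omega\to[0,1]$,

$$\mathbb E\sup_g\sum_{j=1}^M\xi_j\,\mu(g-\mathbf h_j)_+\le\int_\Omega\int_0^1\mathbb E\Big|\sum_{j=1}^M\xi_j\mathbf 1\{\mathbf h_j(x)\le s\}\Big|\,ds\,d\mu(x)\le\sqrt M .$$

The suprema here and below are measurable because $L_1(\mu)$ is separable.

Let $\phi$ equal $1$ on $[0,\eta]$, vanish on $[2\eta,\infty)$, and be linear in between. Symmetrization costs a factor $2$, and the contraction principle costs the Lipschitz constant $1/\eta$ (Ledoux and Talagrand, 1991). Therefore

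$$\mathbb E\sup_g\Big(\mathbb E\phi\big(\mu(g-\mathbf h)_+\big)-\frac1M\sum_{j=1}^M\phi\big(\mu(g-\mathbf h_j)_+\big)\Big)\le\frac2{\eta\sqrt M}<p .$$

Fix a realization for which the supremum is less than $p$. For a popular $g$ the first term is at least $p$, so some term of the sum is positive. For that $j$ we have $\mu(g-\mathbf h_j)_+<2\eta$. ∎

**Proposition 2.7** *Suppose that $U$ has a $(k,q,\beta)$-scheme, let $0<\eta\le\beta\le1$, and put $\Lambda=\log(2q/\eta)$. There is a set $H$ of containers of the scheme, with $\log|H|\le Ck\Lambda$, such that for every $m\ge C\beta k\Lambda/\eta^2$, with probability at least $1-2e^{-c_0\eta m}$,*

$$\sup_{u\in U}\min_{h\in H}\mu_m(u-h)_+\le12\eta .$$

**Proof.** Set

$$r=\lceil\beta/\eta\rceil,\qquad m_0=\lceil Krk\Lambda/\eta\rceil,\qquad L=L_{m_0},\qquad M=5L^8/\eta^2,$$

where $K$ is a large absolute constant. Since $r\le2/\eta$ and $\log 2\le\Lambda\le2q/\eta$,

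$$k\Lambda\le\log L\le k\big(3\Lambda+\log(eK)\big).$$

We can therefore fix $K$ so that

$$L\ge64,\qquad \eta m_0\ge2r\log L+\log M,\qquad r\log L\ge\frac{\eta m_0}{2K}. \tag{2.2}$$

Note also that $m_0\le C\beta k\Lambda/\eta^2$, and that $2rk\le\eta m_0$ because $\log L\ge k$.

Let $\mathbf h=h_P$, where $P$ is a uniformly random pattern applied to an independent sample of size $m_0$. Let $H$ be given by Lemma 2.6 with $p=L^{-4}$. Then $|H|\le M$, so $\log|H|\le Ck\Lambda$. If $g$ is not popular, then every fixed pattern $P$ satisfies

$$Pr\{\mu(g-h_P)_+\le\eta\}\le Lp=L^{-3}. \tag{2.3}$$

*Step 1: two exceptional events at sample size $m_0$.* Consider patterns $P_1,\dots,P_{2r}$ with pairwise disjoint, possibly empty, index sets $J_1,\dots,J_{2r}$. Put $g=\min_{j\le r}h_{P_j}$.

Let $E_1$ be the event that, for some such patterns, $g$ is not popular and yet $\mu(g-h_{P_j})_+\le\eta$ for all $j>r$. Fix the patterns and condition on the points indexed by $J_1\cup\dots\cup J_r$. This determines $g$, while the remaining $r$ containers are independent and keep their distributions. By (2.3) and the union bound,

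$$Pr(E_1)\le L^{2r}L^{-3r}=L^{-r}.$$

Let $E_2$ be the event that, for some $P_1,\dots,P_r$ and some $h\in H$,

$$\mu(g-h)_+\le2\eta\qquad\text{and}\qquad\sum_{i\notin J_1\cup\dots\cup J_r}(g-h)_+(X_i)>5\eta m_0 .$$

A $[0,1]$-valued variable $Y$ of mean at most $2\eta$ satisfies $\mathbb Ee^Y\le e^{2(e-1)\eta}\le e^{4\eta}$. The same conditioning, Markov's inequality and (2.2) give

$$Pr(E_2)\le L^rMe^{-\eta m_0}\le L^{-r}.$$

*Step 2: covering outside $E_1\cup E_2$.* Fix such a sample and a function $u\in U$. Apply the scheme $2r$ times, each time to the sample points whose indices have not yet been used. This produces $2r$ patterns with disjoint index sets. All their containers majorize $u$ at every unused index, and at most $2rk$ indices are used.

Select any one of these containers and call it $g$. As long as an unselected container $h'$ has $\mu(g-h')_+>\eta$, select it and replace $g$ by $\min(g,h')$. Initially $\mu g\le\beta$, and each replacement lowers $\mu g$ by more than $\eta$. As $g\ge0$, at most $r$ containers are selected in all. Select further ones arbitrarily until there are exactly $r$, which can only decrease their minimum $g$.

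Each of the other $r$ containers $h'$ now satisfies $\mu(g-h')_+\le\eta$. Since $E_1$ does not occur, $g$ is popular, so some $h\in H$ has $\mu(g-h)_+\le2\eta$. Since $E_2$ does not occur,

$$\sum_{i=1}^{m_0}(u-h)_+(X_i)\le2rk+5\eta m_0\le6\eta m_0 .$$

Call a sample of size $m_0$ *bad* if some $u\in U$ satisfies this last bound for no $h\in H$. We have shown that a sample is bad with probability at most $2L^{-r}$.

*Step 3: larger samples.* Let $m\ge m_0$ and $b=\lfloor m/m_0\rfloor$. Let $E$ be the event that some $u\in U$ has $\mu_m(u-h)_+>12\eta$ for every $h\in H$. Permute the sample at random and take $b$ disjoint blocks of length $m_0$.

Fix a sample in $E$ and a corresponding $u$. Chernoff's lower-tail bound is valid for sampling without replacement (Hoeffding, 1963). So, for a given block and a given $h$, the block average of $(u-h)_+$ is at most $6\eta$ with probability at most $e^{-12\eta m_0/8}$. Each block is therefore bad with probability at least $1-Me^{-\eta m_0}\ge3/4$. By Markov's inequality, at least half the blocks are bad with probability at least $1/2$.

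Unconditionally, the blocks are independent samples from $\mu$. Hence, by (2.2),

$$\tfrac12Pr(E)\le2^b(2L^{-r})^{b/2}\le L^{-rb/4}\le e^{-c_0\eta m}. \qquad ∎$$

**Proof of Theorem 2.5.** If $\alpha_n(U)+\varepsilon\ge1$, take $H=\{1\}$. Otherwise apply Proposition 2.7 to the scheme (2.1) with $\eta=\varepsilon/12$, noting that $k\Lambda\le CD$. ∎

## 3. Examples

We first revisit three of the settings treated by Mendelson and Philips (2004), now passing from the bound to the structure. We then turn to families of sets.

### 3.1 Glivenko-Cantelli Classes

A bracket of width $w$ is a set $\{f:l\le f\le l'\}$ with $\mu(l'-l)\le w$. Covering a class by few brackets is an elementary way to prove a uniform law of large numbers. On a finite space it is also necessary, up to one logarithm of the size of the space. No combinatorial dimension is assumed.

**Corollary 3.1** *Let $|\Omega|=N\ge n$ and $0<\varepsilon<1$. If $F$ is $[0,1]$-valued and $\mathbb E\sup_{f\in F}|\mu_nf-\mu f|\le\varepsilon$, then $F$ is covered by at most*

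$$\frac2\varepsilon\Big(\frac{4eN}{n\varepsilon}\Big)^{2n}$$

*brackets of width $9\varepsilon$.*

**Proof.** Let $U^\pm$ consist of the functions $\pm(f-\mu f)$, rounded up to multiples of $\varepsilon$. These functions have nonnegative means and take values in a set of at most $4/\varepsilon$ numbers. Also $\alpha_n(U^\pm)\le2\varepsilon$.

Theorem 2.1(a), with $\beta=4\varepsilon$ and $A=\Omega$, gives containers $h^\pm$ with fingerprints of size at most $\lfloor(n+1)\log2\rfloor\le n$. There are at most $(4eN/(n\varepsilon))^n$ containers of each sign. If $a$ is $\mu f$ rounded down to a multiple of $\varepsilon$, then $a-h^-\le f\le a+\varepsilon+h^+$. There are at most $2/\varepsilon$ values of $a$. ∎

Some dependence on $N$ is unavoidable, even for classes of VC dimension two (van Handel, 2013). This is why Theorem 2.5 has to allow a small error on the sample.

### 3.2 Error Bounds

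**Corollary 3.2** *Let $F$ be $[0,1]$-valued and let $c:F\to[0,1]$ satisfy (1.1). Let $0<\varepsilon<1$ and $D=n\log^2(2/\varepsilon)$. There is a set $W$ of $[-1,1]$-valued functions, with $\log|W|\le CD$ and $\mu w\le\delta+\varepsilon$ for all $w\in W$, such that for every $m\ge CD/\varepsilon^2$, with probability at least $1-2e^{-c_0\varepsilon m}$,*

$$\sup_{f\in F}\min_{w\in W}\mu_m\big(c(f)-w-f\big)_+\le\varepsilon .$$

**Proof.** The class $U=\{(1+c(f)-f)/2:f\in F\}$ is $[0,1]$-valued and has $\alpha_n(U)\le(1+\delta)/2$. Apply Theorem 2.5 with $\varepsilon/2$, and put $W=\{2h-1:h\in H\}$. ∎

On this event, every $f\in F$ satisfies $\mu_mf\ge c(f)-\max_{w\in W}\mu_mw-\varepsilon$. Hoeffding's inequality and a union bound over $W$ then give

$$\mu_mf\ge c(f)-\delta-3\varepsilon\qquad\text{for all }f\in F,$$

with probability at least $1-3e^{-c_0\varepsilon^2m}$. Whatever argument originally proved (1.1), a finite class proves it again with these losses.

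### 3.3 Luckiness

In the luckiness framework (Shawe-Taylor et al., 1998), the threshold depends on the data. Let $c(f,A)\in[0,1]$ be defined for $f\in F$ and finite $A\subset\Omega$. Call it *monotone* if $c(f,A)\le c(f,B)$ whenever $B\subset A$. We write $c(f,\sigma)$ for its value on the set of points of a sample $\sigma$.

Adding points can only decrease a margin and increase an empirical VC dimension. Bounds based on either quantity therefore have monotone thresholds, of the form $(\mu f-\text{remainder})_+$.

**Corollary 3.3** *Let $\Omega$ be countable, let $F$ be $[0,1]$-valued, and let $c$ be monotone with*

$$Pr\{\exists f\in F:\mu_nf<c(f,\sigma_n)\}\le\delta .$$

*Let $0<\varepsilon<1$, and suppose that an integer $1\le\ell\le n$ satisfies $\binom{n+\ell}{\ell}\delta\le\varepsilon$. Put $R=n/\ell$ and $D=n\log^2(4R/\varepsilon)$. There is a set $W$ of $[-R,1]$-valued functions, with $\log|W|\le CD$ and $\mu w\le2\varepsilon$ for all $w\in W$, such that for every $m\ge CDR^2/\varepsilon^2$, with probability at least $1-2e^{-c_0\varepsilon m/R}$,*

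$$\sup_{f\in F}\min_{w\in W}\mu_m\big(c(f,\sigma_m)-w-f\big)_+\le\varepsilon .$$

**Proof.** For $f\in F$ and finite $A$, let $u_{f,A}$ equal $c(f,A)-f$ on $A$ and $-R$ elsewhere. Let $U$ be the class of all these functions.

Draw $n+\ell$ points. With probability at least $1-\varepsilon$, every subsample of size $n$ satisfies the assumed bound. On this event the sum of each $u_{f,A}$ over the sample is nonpositive, as two cases show.

- Suppose that at least $n$ sample points lie in $A$. Every subsample $\tau$ of $n$ such points has $c(f,A)\le c(f,\tau)$, so $u_{f,A}$ has a nonpositive sum on $\tau$. Averaging over $\tau$ gives a nonpositive sum over all the sample points in $A$. The other points contribute negatively.
- Otherwise, more than $\ell$ points lie outside $A$, and the sum is at most $n-R\ell=0$.

Since $u_{f,A}\le1$, it follows that $\alpha_{n+\ell}(U)\le\varepsilon$. Map $[-R,1]$ affinely onto $[0,1]$, apply Theorem 2.5 with accuracy $\varepsilon/(R+1)$, and map back. Finally, take $A$ to be the set of points of $\sigma_m$. ∎

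If $\delta\le e^{-\kappa n}$ with $\kappa$ and $\varepsilon$ fixed, then for large $n$ one can take $\ell$ proportional to $n$. Both $\log|W|$ and the required sample size are then $O(n)$. If only $\delta\le\varepsilon/(n+1)$, the choice $\ell=1$ still gives $\log|W|\le Cn\log^2(4n/\varepsilon)$, at a polynomially larger sample size. The thresholds remain those of the original bound at sample size $n$. Non-monotone thresholds, such as those of general algorithmic luckiness, are not covered.

### 3.4 Families of Sets

Let $\mathcal I$ be a family of subsets of a finite set, closed under taking subsets, and let $\mu$ be uniform. Let $n(\beta)$ be the least $n$ with $\alpha_n(\mathcal I)\le\beta$. Let $k(\beta)$ be the least $k$ for which there are sets $C_T$ of measure at most $\beta$ such that every $I\in\mathcal I$ satisfies $T\subset I\subset C_T$ for some $T$ with $|T|\le k$. Either quantity may be infinite.

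Sparse random extremal theorems (Conlon and Gowers, 2016; Schacht, 2016) bound the first quantity, and container theorems bound the second. The two are equivalent for every family.

**Corollary 3.4** *For $0<\beta<\beta+\varepsilon\le1$,*

$$k(\beta+\varepsilon)\le\big(n(\beta)+1\big)\log\frac1\varepsilon,\qquad n(\beta+\varepsilon)\le\frac{C\big(k(\beta)+1\big)}{\varepsilon^2}\log\frac2\varepsilon .$$

**Proof.** The first inequality follows from Theorem 2.1(b). For the second, using the fingerprint of $I\cap A\in\mathcal I$ turns a container system into a scheme with one label. Now apply Proposition 2.4. ∎

Theorem 2.1 allows an adversary to choose the order of the points, so it also yields mistake bounds for classes of infinite Littlestone dimension.

**Corollary 3.5** *Let $F$ be a Boolean class of VC dimension $d\ge1$, let $\mu$ be known, and let $0<\varepsilon<1/20$. There is an on-line predictor which, in every round, abstains on a set of measure at most $20\varepsilon$, and which makes at most $Cd\log(1/\varepsilon)$ mistakes on any sequence labelled by a member of $F$.*

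**Proof.** Take an $\varepsilon$-net $\mathcal N\subset F$ in $L_1(\mu)$ with $\log|\mathcal N|\le Cd\log(1/\varepsilon)$ (Haussler, 1995). For $g\in\mathcal N$, let $\mathcal I_g$ consist of those sets $\{f\ne g\}$, $f\in F$, whose measure is at most $\varepsilon$. This family has VC dimension at most $d$.

By Li, Long, and Srinivasan (2001), for $n=\lceil Cd\varepsilon^{-1}\log(1/\varepsilon)\rceil$, with probability at least $1-\varepsilon$ all its members satisfy $|\mu_nI-\mu I|\le(\mu_nI+\mu I+\varepsilon)/2$. Thus $\alpha_n(\mathcal I_g)\le5\varepsilon$.

Expert $g$ runs the procedure of Theorem 2.1(b) for $\mathcal I_g$ with $\beta=10\varepsilon$. It abstains on its current container, predicts $g$ elsewhere, and adds each point on which it errs to its fingerprint. An expert within $\varepsilon$ of the target errs at most $k\le Cd\log(1/\varepsilon)$ times.

Give every expert weight one initially, and halve its weight after each of its errors. Abstain where at least half the weight abstains, which by Markov's inequality is a set of measure at most $20\varepsilon$. Elsewhere follow the weighted majority of the experts that predict. Each mistake multiplies the total weight by at most $7/8$, and the total weight never falls below $2^{-k}$. So there are at most $C(k+\log|\mathcal N|)$ mistakes. ∎

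Over $t$ rounds, taking $\varepsilon$ of order $1/t$ gives $O(d\log t)$ mistakes and $O(1)$ expected abstentions on rounds drawn afresh from $\mu$. For comparison, Goel, Hanneke, Moran, and Shetty (2023) obtained $O(d^2\log t)$ mistakes in that model, using shattering probabilities as potentials.

### 3.5 Two Limitations

The linear dependence of $\log|H|$ on $n$ in Theorem 2.5 cannot be improved. Let $U$ consist of the graphs of all Boolean functions on $\{1,\dots,d\}$, with the uniform measure on $\{1,\dots,d\}\times\{0,1\}$. For $n=25d$ we have $\alpha_n(U)\le\frac12+\frac12\sqrt{d/n}=0.6$. Take $\varepsilon=0.01$ and let $m\to\infty$. Every $u\in U$ then has some $h\in H$ with

$$\mu|u-h|=\mu h-\mu u+2\mu(u-h)_+\le0.13 .$$

Since $U$ contains $e^{c_0d}$ functions at mutual $L_1(\mu)$-distance at least $1/3$, it follows that $\log|H|\ge c_0n$.

More importantly, the container of a function must be allowed to depend on the sample. No fixed assignment of approximate majorants with small Rademacher averages can replace it, however large $m$ is compared with $n$.

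**Proposition 3.6** *For every $m$ there are a finite probability space and a family of sets $\mathcal I$ with $\alpha_{100}(\mathcal I)\le0.6$ for which the following holds. Every assignment of $[0,1]$-valued functions $h_I$ with $\mu h_I\le3/4$ satisfies*

$$\mathbb E\sup_{I\in\mathcal I}\mu_m(\mathbf 1_I-h_I)_++\frac2m\,\mathbb E\sup_{I\in\mathcal I}\sum_{i=1}^m\xi_ih_I(X_i)\ge\frac1{10}.$$

**Proof.** Fix a prime $p\ge10^6$. Let $\Omega$ be the disjoint union of two copies $\Omega_1,\Omega_2$ of $\mathbb F_p^{2m}$, with the uniform measure. Let $\mathcal I$ consist of the sets $B_1\cup B_2$, with $B_j\subset\Omega_j$, such that every vector of $B_1$ is orthogonal to every vector of $B_2$.

Two independent uniform vectors are orthogonal with probability at most $2/p$. Hence, with probability at least $0.99$, no $I\in\mathcal I$ meets a sample of size $100$ in both parts. The larger part contains an expected fraction at most $0.55$ of the sample. So $\alpha_{100}(\mathcal I)\le0.6$.

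For a sample of size $m$, put

$$\Delta=\sup_I\mu_m(\mathbf 1_I-h_I)_+,\qquad Z_j=\sup_I(\mu-\mu_m)\big((1-h_I)\mathbf 1_{\Omega_j}\big).$$

Let $G$ be a uniformly random invertible $2m\times2m$ matrix over $\mathbb F_p$. Let $B_1$ list the first $m$ columns of $G$, and let $B_2$ list the last $m$ rows of $G^{-1}$. Then $I_G=B_1\cup B_2$ belongs to $\mathcal I$. Each list is uniform among linearly independent $m$-tuples, so it is within total variation distance $1/p$ of $m$ independent uniform vectors.

For $j\in\{1,2\}$, form a sample as follows. Choose the part of each point independently and uniformly. Fill the positions in $\Omega_j$ successively from $B_j$, and fill the other positions independently and uniformly. The law of this sample is within $1/p$ of $\mu^m$. All its points in $\Omega_j$ lie in $I_G$, so on this sample

$$\Delta+Z_j\ge\mu\big((1-h_{I_G})\mathbf 1_{\Omega_j}\big).$$

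The two right-hand sides sum to at least $1/4$, and $\Delta+Z_j$ takes values in $[-1,2]$. Therefore, under $\mu^m$,

$$2\,\mathbb E\Delta+\mathbb EZ_1+\mathbb EZ_2\ge\frac14-\frac6p .$$

By symmetrization and contraction, $\mathbb EZ_j\le\frac2m\mathbb E\sup_I\sum_i\xi_ih_I(X_i)$. Dividing by two completes the proof. ∎

For these same families, Theorem 2.5 gives a bounded number of containers of mean at most $0.61$. With high probability they cover the projection to within $0.01$ once $m$ exceeds an absolute constant. The structure behind a one-sided bound thus belongs to the random coordinate projection, and cannot in general be read from the functions one at a time.

## References

J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28, 669–709, 2015.

W. Bednorz and R. Martynek. The suprema of infinitely divisible processes. *The Annals of Probability*, 50, 397–417, 2022.

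M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

G. Carenini, C. Seth, and Y. Yoshida. A quantitative container characterization of one-sided testability. arXiv:2608.01523, 2026.

D. Conlon and W. T. Gowers. Combinatorial theorems in sparse random sets. *Annals of Mathematics*, 184, 367–454, 2016.

S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. In *Advances in Neural Information Processing Systems 36*, 2023.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 217–232, 1995.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30, 1963.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 167–172, 1982.

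M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 516–527, 2001.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 285–318, 1988.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

S. Mendelson and P. Philips. On the importance of small coordinate projections. *Journal of Machine Learning Research*, 5, 219–238, 2004.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *Advances in Neural Information Processing Systems 25*, 2012.

D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201, 925–992, 2015.

M. Schacht. Extremal results for random discrete structures. *Annals of Mathematics*, 184, 333–365, 2016.

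J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44, 1926–1940, 1998.

M. Talagrand. The Glivenko-Cantelli problem. *The Annals of Probability*, 15, 837–870, 1987.

R. van Handel. The universal Glivenko-Cantelli property. *Probability Theory and Related Fields*, 155, 911–934, 2013.

V. Vapnik and A. Chervonenkis. The necessary and sufficient conditions for consistency in the empirical risk minimization method. *Pattern Recognition and Image Analysis*, 1(3), 283–305, 1991.
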